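# Short proofs of strong convergence for two parallel constructions of the resolvent of a sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combettes showed that two parallel splitting methods, of Douglas-Rachford and of Dykstra type, converge strongly to the value of the resolvent of a weighted sum of maximal monotone operators in a Hilbert space. The hypotheses are that this value exists, that the errors are summable and, for the first method, that the relaxation parameters lie in $]0,2]$ and are bounded away from $0$. We derive both theorems, under the same hypotheses, from one lemma whose proof uses only the convexity of the squared norm and the triangle inequality. We also give a short direct proof of his theorem on the proximity operator of a sum of lower semicontinuous convex functions whose domains have a common point. This proof uses no duality theorem and no bound on the growth of the auxiliary variables, and the result extends to summable errors.

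**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 47J25, 65K05, 90C25.

**Keywords:** Douglas-Rachford algorithm, Dykstra's algorithm, maximal monotone operator, parallel splitting, proximity operator, resolvent

## 1 Introduction and notation

Throughout, $\mathcal H$ is a real Hilbert space. An operator $A\colon\mathcal H\to2^{\mathcal H}$ is monotone if $\langle x-y\mid u-v\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. Its resolvent $J_A=(\mathrm{Id}+A)^{-1}$ is then single-valued on $\operatorname{ran}(\mathrm{Id}+A)$, and it is characterized by

$$y=J_Az\quad\Leftrightarrow\quad z-y\in Ay.\tag{1}$$

When $A$ is maximal monotone, $J_A$ is defined on all of $\mathcal H$ by Minty's theorem. We fix an integer $m\ge2$ and weights $\omega_1,\dots,\omega_m$ in $]0,1[$ with sum $1$, and we consider

$$A=\sum_{i=1}^m\omega_iA_i,\quad\text{where each }A_i\colon\mathcal H\to2^{\mathcal H}\text{ is maximal monotone}.\tag{2}$$

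The operator $A$ is monotone, but it is not assumed to be maximal.

The main result of [7] is that, for every $r\in\operatorname{ran}(\mathrm{Id}+A)$, two inexact parallel algorithms converge strongly to $J_Ar$ [7, Theorems 2.8 and 3.3]. For subdifferentials, the exact version of the second algorithm also converges without the range condition, provided that the domains of the functions intersect [7, Theorem 4.2]. Our purpose is to give short self-contained proofs of these three theorems, with no additional hypothesis.

In [7], the first theorem comes at the end of a chain of results on the Douglas-Rachford algorithm. The second relies on a convergence theorem for compositions of firmly nonexpansive operators and on the duality theory of [5]. The third relies on a theorem of [3], which rests in turn on [5]. Later constructions of resolvents of sums [1, 8, 9, 10] reduce the problem to general convergence theorems for splitting methods, under a range or qualification condition. None of these results is used below. In particular, the intermediate results of [7, Sections 2.1 and 2.2] on zeros of general sums are neither needed nor reproved.

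Our starting observation is that the two algorithms have the same form. Each applies a map $S$ that decreases squared distances by at least a fixed multiple of the squared distance between the resolvent values, and then a nonexpansive affine map $N$. In Section 2, we bound the total decrease along such an iteration and deduce the first theorem. The second follows from the same bound in Section 3. In Section 4, where $N\circ S$ may have no fixed point, we use instead the fact that a nonnegative sequence cannot keep decreasing by a fixed amount. The remarks that follow the proofs identify the ideas taken from earlier work.

We work in Pierra's product space [17], that is, $\boldsymbol{\mathcal H}=\mathcal H^m$ with the scalar product $\langle\boldsymbol y\mid\boldsymbol z\rangle=\sum_{i=1}^m\omega_i\langle y_i\mid z_i\rangle$. Bold letters stand for $m$-tuples, as in $\boldsymbol z_n=(z_{i,n})_{1\le i\le m}$. We identify $x\in\mathcal H$ with $(x,\dots,x)$. This preserves norms and makes $\mathcal H$ a closed subspace of $\boldsymbol{\mathcal H}$. The orthogonal projectors onto $\mathcal H$ and $\mathcal H^\perp$ are

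$$P\colon\boldsymbol y\mapsto\sum_{i=1}^m\omega_iy_i\quad\text{and}\quad Q=\mathrm{Id}-P.\tag{3}$$

The operator $\boldsymbol A\colon\boldsymbol y\mapsto A_1y_1\times\dots\times A_my_m$ is monotone on $\boldsymbol{\mathcal H}$ and, by (1),

$$x=J_Ar\quad\Leftrightarrow\quad(\exists\,\boldsymbol u\in\boldsymbol Ax)\quad P\boldsymbol u=r-x.\tag{4}$$

The errors $a_{i,n}\in\mathcal H$ in the algorithms are called *summable* if $\sum_{n\in\mathbb N}\|a_{i,n}\|<+\infty$ for every $i$. In that case $\sum_{n\in\mathbb N}\|\boldsymbol a_n\|<+\infty$, since $\|\boldsymbol a_n\|\le\sum_{i=1}^m\|a_{i,n}\|$.

## 2 The Douglas-Rachford method for the resolvent of the sum

### 2.1 Comparison of an inexact iteration with an exact one

**Lemma 2.1** *Let $N$ and $S$ be nonexpansive maps from $\boldsymbol{\mathcal H}$ to itself, let $(\mu_n)_{n\in\mathbb N}$ lie in $[0,1]$, and suppose that, for every $n\in\mathbb N$,*

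$$\boldsymbol z_{n+1}=(1-\mu_n)\boldsymbol z_n+\mu_nNS\boldsymbol z_n+\boldsymbol c_n\quad\text{and}\quad\boldsymbol w_{n+1}=(1-\mu_n)\boldsymbol w_n+\mu_nNS\boldsymbol w_n.\tag{5}$$

*Then*

$$\sum_{n\in\mathbb N}\mu_n\big(\|\boldsymbol z_n-\boldsymbol w_n\|^2-\|S\boldsymbol z_n-S\boldsymbol w_n\|^2\big)\le\Big(\|\boldsymbol z_0-\boldsymbol w_0\|+\sum_{n\in\mathbb N}\|\boldsymbol c_n\|\Big)^2.\tag{6}$$

*Proof.* Let $\delta_n\ge0$ be the $n$th term on the left of (6), and set $\boldsymbol d_n=\boldsymbol z_n-\boldsymbol w_n$ and $\sigma_n=(\|\boldsymbol d_n\|^2+\sum_{k<n}\delta_k)^{1/2}$. Since $\|\cdot\|^2$ is convex and $N$ is nonexpansive,

$$\|\boldsymbol d_{n+1}-\boldsymbol c_n\|^2\le(1-\mu_n)\|\boldsymbol d_n\|^2+\mu_n\|S\boldsymbol z_n-S\boldsymbol w_n\|^2=\|\boldsymbol d_n\|^2-\delta_n.$$

The triangle inequality in $\boldsymbol{\mathcal H}\times\mathbb R$ therefore gives

$$\sigma_{n+1}\le\Big(\|\boldsymbol d_{n+1}-\boldsymbol c_n\|^2+\sum_{k\le n}\delta_k\Big)^{1/2}+\|\boldsymbol c_n\|\le\sigma_n+\|\boldsymbol c_n\|.$$

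Thus $\sigma_n\le\sigma_0+\sum_{k\in\mathbb N}\|\boldsymbol c_k\|$ for every $n$, and (6) follows. □

### 2.2 Convergence of the method

**Theorem 2.2** [7, Theorem 2.8] *Let $A$ be as in (2), let $r\in\operatorname{ran}(\mathrm{Id}+A)$, and let $\gamma>0$. Suppose that $(\lambda_n)_{n\in\mathbb N}$ lies in $]0,2]$, that $\inf_{n\in\mathbb N}\lambda_n>0$, and that the errors $a_{i,n}$ are summable. Iterate as follows.*

$$\begin{array}{l}
\text{Initialization}\\
\left\lfloor\ z_{i,0}\in\mathcal H\quad(1\le i\le m)\right.\\[1mm]
\text{For }n=0,1,\dots\\
\left\lfloor\begin{array}{ll}
y_{i,n}=J_{\frac{\gamma}{\gamma+1}A_i}\Big(\dfrac{z_{i,n}+\gamma r}{\gamma+1}\Big)+a_{i,n}&(1\le i\le m)\\
x_n=\sum_{i=1}^m\omega_iy_{i,n}\\
p_n=\sum_{i=1}^m\omega_iz_{i,n}\\
z_{i,n+1}=z_{i,n}+\lambda_n(2x_n-p_n-y_{i,n})&(1\le i\le m).
\end{array}\right.
\end{array}\tag{7}$$

*Then $\sum_{n\in\mathbb N}\|x_n-J_Ar\|^2<+\infty$. In particular, $(x_n)_{n\in\mathbb N}$ converges strongly to $J_Ar$.*

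*Proof.* Write the first line of the loop as $\boldsymbol y_n=T\boldsymbol z_n+\boldsymbol a_n$. By (1),

$$\boldsymbol y=T\boldsymbol z\quad\Leftrightarrow\quad\boldsymbol z+\gamma r-(\gamma+1)\boldsymbol y\in\gamma\boldsymbol A\boldsymbol y.\tag{8}$$

The monotonicity of $\boldsymbol A$ gives $\langle\boldsymbol z-\boldsymbol w\mid T\boldsymbol z-T\boldsymbol w\rangle\ge(\gamma+1)\|T\boldsymbol z-T\boldsymbol w\|^2$ for all $\boldsymbol z$ and $\boldsymbol w$. In terms of $S=2T-\mathrm{Id}$, this reads

$$\|\boldsymbol z-\boldsymbol w\|^2-\|S\boldsymbol z-S\boldsymbol w\|^2\ge4\gamma\|T\boldsymbol z-T\boldsymbol w\|^2.\tag{9}$$

Let $N$ be the linear isometry $P-Q$. Since $N(2\boldsymbol y_n-\boldsymbol z_n)-\boldsymbol z_n=2(2x_n-p_n-\boldsymbol y_n)$, the sequence $(\boldsymbol z_n)_{n\in\mathbb N}$ satisfies (5) with $\mu_n=\lambda_n/2$ and $\boldsymbol c_n=\lambda_nN\boldsymbol a_n$.

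Take $x=J_Ar$ and $\boldsymbol u$ as in (4), and set $\boldsymbol w=x+\gamma Q\boldsymbol u$. Then $\boldsymbol w+\gamma r-(\gamma+1)x=\gamma\boldsymbol u$, so $T\boldsymbol w=x$ by (8). Hence $NS\boldsymbol w=N(x-\gamma Q\boldsymbol u)=\boldsymbol w$, and Lemma 2.1 applies with $\boldsymbol w_n\equiv\boldsymbol w$. Together with (9), it gives

$$2\gamma\sum_{n\in\mathbb N}\lambda_n\|T\boldsymbol z_n-x\|^2\le\Big(\|\boldsymbol z_0-\boldsymbol w\|+2\sum_{n\in\mathbb N}\|\boldsymbol a_n\|\Big)^2<+\infty.$$

The claim follows, because $\inf_{n}\lambda_n>0$ and $\|x_n-x\|=\|P(\boldsymbol y_n-x)\|\le\|T\boldsymbol z_n-x\|+\|\boldsymbol a_n\|$. □

**Remark 2.3** Inequality (9) is classical. Estimates of this type drive the analysis of the exact Peaceman-Rachford method ($\lambda_n\equiv2$) in [13] and [4, Proposition 26.13]; see also [12, Proposition 5.4]. It is combined with the convexity of $\|\cdot\|^2$ in [7, (21)–(22)]. What is simplified here is the rest of the argument. In [7], one describes the set of fixed points, shows by a lemma on perturbed monotone sequences that the distances to a fixed point converge, and then makes a second estimate to absorb the cross terms due to the errors. Here one fixed point is written down, and including the accumulated decrease in $\sigma_n$ disposes of the errors in a single step.

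## 3 The Dykstra-like method for the resolvent of the sum

For the second algorithm, the reflections of the preceding proof are replaced by the complement of a resolvent and by an affine projector.

**Theorem 3.1** [7, Theorem 3.3] *Let $A$ be as in (2), let $r\in\operatorname{ran}(\mathrm{Id}+A)$, and suppose that the errors $a_{i,n}$ are summable. Iterate as follows.*

$$\begin{array}{l}
\text{Initialization}\\
\left\lfloor\ x_0=z_{1,0}=\dots=z_{m,0}=r\right.\\[1mm]
\text{For }n=0,1,\dots\\
\left\lfloor\begin{array}{ll}
y_{i,n}=J_{A_i}z_{i,n}+a_{i,n}&(1\le i\le m)\\
x_{n+1}=\sum_{i=1}^m\omega_iy_{i,n}\\
z_{i,n+1}=x_{n+1}+z_{i,n}-y_{i,n}&(1\le i\le m).
\end{array}\right.
\end{array}\tag{10}$$

*Then $\sum_{n\in\mathbb N}\|x_n-J_Ar\|^2<+\infty$. In particular, $(x_n)_{n\in\mathbb N}$ converges strongly to $J_Ar$.*

*Proof.* Set $J\colon\boldsymbol z\mapsto(J_{A_i}z_i)_{1\le i\le m}$, $S=\mathrm{Id}-J$, and $N\colon\boldsymbol z\mapsto r+Q\boldsymbol z$. Since $S\boldsymbol z\in\boldsymbol A(J\boldsymbol z)$, we have $\langle J\boldsymbol z-J\boldsymbol w\mid S\boldsymbol z-S\boldsymbol w\rangle\ge0$ for all $\boldsymbol z$ and $\boldsymbol w$, that is,

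$$\|\boldsymbol z-\boldsymbol w\|^2-\|S\boldsymbol z-S\boldsymbol w\|^2\ge\|J\boldsymbol z-J\boldsymbol w\|^2.$$

The last line of (10) reads $\boldsymbol z_{n+1}=\boldsymbol z_n-Q\boldsymbol y_n$. Hence $P\boldsymbol z_n=r$ for every $n$, and

$$\boldsymbol z_{n+1}=r+Q(\boldsymbol z_n-\boldsymbol y_n)=NS\boldsymbol z_n-Q\boldsymbol a_n.\tag{11}$$

By Lemma 2.1 with $\mu_n\equiv1$, every sequence such that $\boldsymbol w_{n+1}=NS\boldsymbol w_n$ for all $n$ satisfies

$$\sum_{n\in\mathbb N}\|J\boldsymbol z_n-J\boldsymbol w_n\|^2<+\infty.\tag{12}$$

So far the range condition on $r$ has not been used. Now take $x=J_Ar$ and $\boldsymbol u$ as in (4), and set $\boldsymbol w=x+\boldsymbol u$. Then $J\boldsymbol w=x$ and $NS\boldsymbol w=r+\boldsymbol u-P\boldsymbol u=\boldsymbol w$. The claim follows from (12) with $\boldsymbol w_n\equiv\boldsymbol w$, because $\|x_{n+1}-x\|\le\|J\boldsymbol z_n-x\|+\|\boldsymbol a_n\|$. □

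**Remark 3.2** The closest earlier approach is forward-backward splitting applied to a dual problem [19]. For subdifferentials, the exact version of (10) is identified with such a scheme in [8, Remark 2.3]. Monotone inclusions are treated in this way in [9, Section 5], and the square summability in Theorem 3.1 is the counterpart of [9, Theorem 4.1(ii)]. The proof above reaches this estimate without a dual inclusion, inverse operators, or a convergence theorem for the auxiliary sequence.

## 4 The Dykstra-like method for the proximity operator of the sum

Let $\Gamma_0(\mathcal H)$ be the set of proper lower semicontinuous convex functions from $\mathcal H$ to $]-\infty,+\infty]$. We use the following standard facts about $g\in\Gamma_0(\mathcal H)$; see [4]. The function $g$ is weakly lower semicontinuous, $\partial g$ is maximal monotone, and $g+\|\cdot-z\|^2/2$ has the unique minimizer $p=\operatorname{prox}_gz=J_{\partial g}z$. After the squares are expanded, the inclusion $z-p\in\partial g(p)$ is seen to be the inequality

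$$(\forall y\in\mathcal H)\quad g(y)+\tfrac12\|y-z\|^2\ge g(p)+\tfrac12\|p-z\|^2+\tfrac12\|y-p\|^2.\tag{13}$$

The next theorem is not a special case of Theorem 3.1. For instance, if $m=2$ and $A_1$ and $A_2$ are the subdifferentials of the indicator functions of the closed unit discs of $\mathbb R^2$ centered at $(0,\pm1)$, then $\operatorname{ran}(\mathrm{Id}+A)$ is only the vertical axis. The error-free case of the theorem is [7, Theorem 4.2].

**Theorem 4.1** *Suppose that $f_1,\dots,f_m\in\Gamma_0(\mathcal H)$ satisfy $\bigcap_{i=1}^m\operatorname{dom}f_i\ne\varnothing$, set $f=\sum_{i=1}^m\omega_if_i$, and let $r\in\mathcal H$. Run (10) with $A_i=\partial f_i$, so that $J_{A_i}=\operatorname{prox}_{f_i}$, and with summable errors. Then $(x_n)_{n\in\mathbb N}$ converges strongly to $\operatorname{prox}_fr$.*

*Proof.* Since $f\in\Gamma_0(\mathcal H)$, the point $x=\operatorname{prox}_fr$ is well defined. It minimizes over the subspace $\mathcal H$ the function $F\in\Gamma_0(\boldsymbol{\mathcal H})$ given by

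$$F(\boldsymbol y)=\sum_{i=1}^m\omega_if_i(y_i)+\tfrac12\|\boldsymbol y-r\|^2,$$

and $F(x)<+\infty$. Assume first that $\boldsymbol a_n\equiv0$. Set $\boldsymbol v_n=\boldsymbol z_n-r$ and $\boldsymbol q_n=Q\boldsymbol y_n$. Then $\boldsymbol v_0=0$ and $\boldsymbol v_{n+1}=\boldsymbol v_n-\boldsymbol q_n$, so $\boldsymbol v_n\in\mathcal H^\perp$.

The function $F-\langle\cdot\mid\boldsymbol v_n\rangle$ differs by a constant from $\boldsymbol y\mapsto\sum_{i}\omega_i\big(f_i(y_i)+\|y_i-z_{i,n}\|^2/2\big)$. Thus, with $\ell_n=F(\boldsymbol y_n)-\langle\boldsymbol y_n\mid\boldsymbol v_n\rangle\in\mathbb R$, inequality (13) gives

$$(\forall\boldsymbol y\in\boldsymbol{\mathcal H})\quad F(\boldsymbol y)-\langle\boldsymbol y\mid\boldsymbol v_n\rangle\ge\ell_n+\tfrac12\|\boldsymbol y-\boldsymbol y_n\|^2.\tag{14}$$

The choice $\boldsymbol y=x$ yields

$$\tfrac12\|\boldsymbol y_n-x\|^2\le F(x)-\ell_n.\tag{15}$$

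Since $\langle\boldsymbol y_n\mid\boldsymbol q_n\rangle=\|\boldsymbol q_n\|^2$, the choice $\boldsymbol y=\boldsymbol y_{n+1}$ yields

$$\ell_{n+1}-\ell_n\ge\tfrac12\|\boldsymbol y_{n+1}-\boldsymbol y_n\|^2+\langle\boldsymbol y_{n+1}\mid\boldsymbol q_n\rangle=\tfrac12\|\boldsymbol y_{n+1}-\boldsymbol y_n+\boldsymbol q_n\|^2+\tfrac12\|\boldsymbol q_n\|^2.\tag{16}$$

By (15) and (16), $(\ell_n)_{n\in\mathbb N}$ increases to a limit $\ell\le F(x)$, the sequence $(\boldsymbol y_n)_{n\in\mathbb N}$ is bounded, and $\boldsymbol q_n\to0$.

Choose a subsequence along which $F(\boldsymbol y_n)$ tends to its lower limit and $\boldsymbol y_n$ converges weakly. The weak limit lies in $\mathcal H$, because $Q\boldsymbol y_n\to0$. Weak lower semicontinuity and the minimality of $x$ therefore give $\varliminf F(\boldsymbol y_n)\ge F(x)$.

Next, since $\langle\boldsymbol q_n\mid\boldsymbol v_n\rangle=\langle\boldsymbol y_n\mid\boldsymbol v_n\rangle=F(\boldsymbol y_n)-\ell_n$, we have

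$$\|\boldsymbol v_n\|^2-\|\boldsymbol v_{n+1}\|^2=2\big(F(\boldsymbol y_n)-\ell_n\big)-\|\boldsymbol q_n\|^2.\tag{17}$$

The lower limit of the right-hand side is at least $2(F(x)-\ell)$. If this number were positive, then $\|\boldsymbol v_n\|^2$ would tend to $-\infty$. Hence $\ell=F(x)$. By (15), $\boldsymbol y_n\to x$ strongly, and so $x_{n+1}=P\boldsymbol y_n\to x$.

Finally, allow summable errors, and let $(\boldsymbol w_n)_{n\in\mathbb N}$ be the sequence that takes the place of $(\boldsymbol z_n)_{n\in\mathbb N}$ in the error-free routine. We have just shown that $J\boldsymbol w_n\to x$. Relations (11) and (12) hold for every $r\in\mathcal H$, and they give $J\boldsymbol z_n-J\boldsymbol w_n\to0$. Therefore $x_{n+1}=P(J\boldsymbol z_n+\boldsymbol a_n)\to x$. □

Indicator functions give an inexact version of the parallel projection method of [11]; compare [7, Corollary 4.3].

**Corollary 4.2** *Suppose that the closed convex sets $C_1,\dots,C_m\subset\mathcal H$ have a nonempty intersection $C$, and let $r\in\mathcal H$. Run (10) with the projector onto $C_i$ in place of $J_{A_i}$ and with summable errors. Then $(x_n)_{n\in\mathbb N}$ converges strongly to the projection of $r$ onto $C$.*

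*Proof.* In Theorem 4.1, let $f_i$ be $0$ on $C_i$ and $+\infty$ elsewhere. □

**Remark 4.3** The proof of Theorem 4.1 relates to earlier work as follows.

(i) The error-free iteration is Uzawa's method [2] for minimizing $F$ subject to $Q\boldsymbol y=0$, and $\ell_n$ is the value of the dual function. Inequalities (15) and (16) are the usual ones in dual ascent, and the dual view of Dykstra's algorithm is found in [11]. The difficulty is to show that $\ell=F(x)$ when the multipliers $\boldsymbol v_n$ may be unbounded.

(ii) In [3, 7], this difficulty is met by Fenchel duality and the analysis of alternating proximal steps in [5]. The direct proofs in the line of Boyle and Dykstra [6, 11, 15, 16] estimate the growth of the multipliers, and then use square summability to find a subsequence along which the residuals offset this growth. Identity (17) replaces both devices. Those direct proofs also handle cyclic schemes, which we do not treat.

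(iii) Expanding the squared norm of the multiplier, as in (17), is a standard way of bounding averaged primal values in dual subgradient methods [14]. Related arguments give convergence of function values for the Douglas-Rachford method in the absence of fixed points [18]. Primal recovery for Uzawa's method without dual attainment is also studied in [20].
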